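# The Exact Minimax Regret of Online Convex Optimization with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with unbounded memory, decisions drive a linear system and losses are charged on its state. Kumar, Dean and Kleinberg bounded the policy regret by $O(\sqrt{H_pT})$, where $H_p$ is computed from the norms of the powers of the state operator, and showed that some systems attain this order. We determine the optimal dimension-free bound for every system and every horizon, with no constant factor lost. For decision sets of radius $r$ it equals $r\,\mathcal C_T$, where the *tracking capacity* $\mathcal C_T$ is the value of a deterministic program, semidefinite in the Euclidean case. This recovers the earlier bound and can improve it by an unbounded factor. In finite dimension it yields a necessary and sufficient condition for $O(\sqrt T)$ regret, which some systems with $H_p=\infty$ satisfy. For balls and Hilbert history spaces we improve the bound further and find the exact leading constant.

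## 1 Introduction

Many sequential decisions have lasting effects. Kumar, Dean and Kleinberg [1], henceforth KDK, model this by a history $h_t=Ah_{t-1}+Bx_t$ on which the loss $f_t$ is evaluated. Their main theorem [1, Theorem 3.1] shows that follow-the-regularized-leader (FTRL) has policy regret

$$
O\Big(\sqrt{\tfrac D\alpha\,T\,\tilde L(\tilde L+LH_p)}\Big),\qquad H_p=\Big(\sum_{k}k^p\|A^k\|^p\Big)^{1/p}. \tag{1}
$$

Here $\|B\|\le1$, and the regularizer is $\alpha$-strongly convex with range $D$. The losses are $L$-Lipschitz in the history and $\tilde L$-Lipschitz in a constant decision. In general $p=1$. Other values of $p$ are allowed for "linear sequence dynamics", where the history is a weighted $\ell^p$ sequence of transformed past decisions.

KDK match (1) on particular systems, which leaves open the optimal regret for a given system. The norms $\|A^k\|$ cannot settle that question. The systems $A=I$ and $A=-I$ have the same norms, yet the first forces superlinear regret and the second allows $O(\sqrt T)$.

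**Contributions.** We define the tracking capacity $\mathcal C_T$ and prove that, for every system on a Banach history space and every $T$,

$$
\sup_{n\ge1}\ \ \sup_{\mathcal X\text{ of radius }\le r}\ V_T(\mathcal X)\;=\;r\,\mathcal C_T. \tag{2}
$$

Here $V_T$ is the minimax policy regret, and $\mathcal X$ ranges over decision sets for $n$ parallel copies of the system (Theorems 3.1 and 3.2). Copying preserves $\|B\|$ and every $\|A^k\|$. The left side of (2) is therefore the best bound that, like (1), ignores the dimension and the shape of the decision set. We also prove the following.

- Our upper bound implies (1) for every $p$ (Proposition 3.5).
- For finite-dimensional histories, $O(\sqrt T)$ regret on all bounded decision sets is possible exactly when constant decisions produce bounded histories (Theorem 4.1). Memory need not decay.
- For balls and Hilbert histories, the regret is at most $(1+o(1))Lr\kappa\sqrt T$ for a step-tracking constant $\kappa$. This is exact once $n\gg\log T$ (Theorems 3.3 and 3.4). For $h_t=\rho h_{t-1}+x_t$, it lowers the coefficient of $\sqrt T$ from order $(1-\rho)^{-3/2}$ to $(1-\rho)^{-1}$.

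**Related work.** Policy regret is due to Arora, Dekel and Tewari [2], and the convex finite-memory model to Anava, Hazan and Mannor [3]. For memory length $m$ the optimal order is $m\sqrt T$ [1], with extensions to dynamic regret in [4, 5]. Asgari and Neely [6] obtain the optimal order for a scalar storage system. Bhatia and Sridharan [7] give non-constructive bounds for general dynamics.

The closest general characterization we know is by Xu [8]. It equates online control with a switching-cost problem for broad policy classes, assuming unconstrained inputs and allowing a system-dependent factor. We keep all decisions feasible and determine the dependence on the system exactly. Without memory, the exact value $Lr\sqrt T$ is due to Abernethy, Bartlett, Rakhlin and Tewari [9].

Several of our tools are borrowed. The algorithm follows the relaxation method [10], and the lower bound is in the spirit of tree arguments for sequential complexity [11]. Copies carry Pietsch's 2-summing norm [12]. The constant $\kappa$ is an optimal step-tracking error of the kind studied in control theory [13]. Penalizing the distance to the feasible set follows Cutkosky and Orabona [14].

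## 2 Framework

**Notation.** Spaces are real and operators are bounded. A *form* is a bounded positive semidefinite quadratic form. Products of Hilbert spaces carry the Hilbert norm.

### 2.1 Setup

Let $\mathcal X$ be a closed convex subset of a Hilbert space $\mathcal W$, and let $\mathcal H$ be a Banach space. Fix $A:\mathcal H\to\mathcal H$ and $B:\mathcal W\to\mathcal H$. Starting from $h_0=0$, the learner picks $x_t\in\mathcal X$ and pays $f_t(h_t)$, where $h_t=Ah_{t-1}+Bx_t$. Write

$$
G_k=A^kB,\qquad S_t=\sum_{k<t}G_k,\qquad \mathcal G_tz=\sum_{\tau\le t}G_{t-\tau}z_\tau\quad(z\in\mathcal W^t).
$$

With $\tilde f_t(y)=f_t(S_ty)$, the policy regret is

$$
\mathrm{Reg}_T=\sum_{t\le T}f_t(h_t)-\min_{y\in\mathcal X}\sum_{t\le T}\tilde f_t(y).
$$

For a seminorm $\nu$ and a tuple $h=(h^1,\dots,h^n)$, define

$$
\nu^{(n)}(h)=\inf\Big\{\|M\|_F:\ \nu\Big(\sum_i\xi_ih^i\Big)\le\|M\xi\|_2\ \text{ for all }\xi\in\mathbb R^n\Big\},
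$$

where $M$ ranges over matrices with $n$ columns. For a Hilbert norm this is simply $(\sum_i\|h^i\|^2)^{1/2}$. The *$n$-fold system* has decisions in $\mathcal W^n$ and histories in $(\mathcal H^n,\|\cdot\|^{(n)})$, with $A$ and $B$ acting coordinatewise.

### 2.2 Assumptions

- **A1.** The learner knows $T$, the system and the seminorms in A4. It sees $f_t$ after round $t$.
- **A2.** $\mathcal X$ has radius at most $r$: some $x_0\in\mathcal X$ is within distance $r$ of all of $\mathcal X$.
- **A3.** Each $\tilde f_t$ is convex on $\mathcal X$.
- **A4.** $|f_t(h)-f_t(h')|\le\nu_t(h-h')$ for continuous seminorms $\nu_t$. In the $n$-fold system, $\nu_t^{(n)}$ replaces $\nu_t$.

The *standard case*, which is that of KDK, is $\nu_t=L\|\cdot\|$. Their regularizer gives A2 with $r=\sqrt{2D/\alpha}$, taking $x_0$ to be its minimizer. We do not assume $H_p<\infty$. We write $V_T(\mathcal X)$ for the minimax expected regret of randomized learners against oblivious losses satisfying A3 and A4.

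A *modulus* is a family of continuous seminorms $\omega_t$ on $\mathcal W^t$ such that

$$
f_t(h_t)-\tilde f_t(y)\le\omega_t(x_1-y,\dots,x_t-y)\qquad\text{for all }x_1,\dots,x_t,y\in\mathcal X. \tag{3}
$$

By A4, $\omega_t=\nu_t\circ\mathcal G_t$ is a modulus. We use this one unless we say otherwise.

**Definition 2.1 (Schedule).** A schedule is an array $q$ such that, for each $\tau\in[T]$,

$$
0=q_{\tau,0}\le q_{\tau,1}\le\dots\le q_{\tau,\tau}=\dots=q_{\tau,T}=1.
$$

We write $q[t,s]y=(q_{1,s}y,\dots,q_{t,s}y)\in\mathcal W^t$.

The entry $q_{\tau,s}$ is the fraction of decision $x_\tau$ that is fixed by round $s$. If the target moves by $y$ just after round $s$, the decisions lag behind it by $q[t,s]y$.

**Definition 2.2 (Tracking capacity).** A *certificate* consists of a schedule $q$, numbers $c_t,\beta\ge0$, and forms $N_t$ on $\mathcal W^t$ satisfying

$$
\omega_t(z)\le c_t+N_t(z)\qquad(t\in[T],\ z\in\mathcal W^t), \tag{C1}
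$$

$$
\sum_{t=s}^TN_t(q[t,s]y)\le\beta\|y\|^2\qquad(s\in[T],\ y\in\mathcal W). \tag{C2}
$$

Its cost is $\beta+\sum_tc_t$. The tracking capacity $\mathcal C_T=\mathcal C_T(\omega)$ is the infimum of the costs.

Applying (C1) to $z/\lambda$ gives

$$
\omega_t(z)\le\lambda c_t+N_t(z)/\lambda\quad(\lambda>0),\qquad\text{and hence}\qquad\omega_t^2\le4c_tN_t. \tag{4}
$$

### 2.3 Special Cases

**Hilbert histories.** Suppose $\mathcal H$ is a Hilbert space and $\nu_t=L\|\cdot\|$. By (4), the best choice for $c_t=Lw_t/2$ is $N_t=L\|\mathcal G_t\cdot\|^2/(2w_t)$. With $E_{t,s}=\sum_{\tau\le t}q_{\tau,s}G_{t-\tau}$, this gives

$$
\mathcal C_T=\frac L2\ \inf_{q,\ w>0}\Big[\sum_tw_t+\max_s\Big\|\sum_{t\ge s}\frac{E_{t,s}^*E_{t,s}}{w_t}\Big\|\Big]. \tag{5}
$$

In finite dimension, Schur complements turn (5) into a semidefinite program of polynomial size. Keeping only the terms $E_{s,s}=S_s$ gives a lower bound, and taking $w$ constant gives an upper bound for every schedule:

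$$
L^2\sum_t\|S_t\|^2\ \le\ \mathcal C_T^2\ \le\ L^2T\max_s\Big\|\sum_{t\ge s}E_{t,s}^*E_{t,s}\Big\|. \tag{6}
$$

**No memory.** For $A=0$ and $B=I$, the *immediate schedule* $q_{\tau,s}=\mathbf 1[\tau\le s]$ makes the two sides of (6) equal. Thus $\mathcal C_T=L\sqrt T$, in agreement with [9].

## 3 Regret Analysis

Our algorithm chooses one auxiliary point $u_s$ per round and mixes these points according to the schedule. It scores a comparator $y$ by the regret so far, plus the error still to come if every later auxiliary point were $y$.

> **Algorithm 1.** Input: a certificate. Put $\pi_{\tau,s}=q_{\tau,s}-q_{\tau,s-1}$.
>
> For $s=1,\dots,T$:
>
> 1. For $\tau\in[T]$, let $z_\tau(u,y)=\sum_{i<s}\pi_{\tau,i}(u_i-y)+\pi_{\tau,s}(u-y)$.
> 2. Choose
> $$u_s\in\arg\min_{u\in\mathcal X}\ \sup_{y\in\mathcal X}\Big[\frac1r\sum_{t\ge s}N_t\big(z_{1:t}(u,y)\big)-\sum_{t<s}\tilde f_t(y)-\frac\beta r\|y-x_0\|^2\Big].$$
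> 3. Play $x_s=\sum_{i\le s}\pi_{s,i}u_i\in\mathcal X$ and observe $f_s$.

**Theorem 3.1.** For every modulus and every certificate, Algorithm 1 satisfies
$$
\mathrm{Reg}_T\le r\Big(\beta+\sum_tc_t\Big).
$$
Hence $V_T(\mathcal X)\le r\,\mathcal C_T$. The same bound holds in every $n$-fold system.

Condition (C2) makes step 2 a convex–concave problem. After exchanging the minimum and the supremum, the response $u=y$ shows that the score never increases. The proof is in Appendix C. The next theorem shows that nothing is lost.

**Theorem 3.2.** Fix any system, any seminorms $\nu_t$, and any $T$, $r$ and $\varepsilon>0$. There are an integer $n$, a polytope $\mathcal X\subset\mathcal W^n$ of radius at most $r$, and random oblivious convex losses satisfying A4 for which every learner has
$$
\mathbb E\,\mathrm{Reg}_T\ge r(\mathcal C_T-\varepsilon).
$$
If $\dim\mathcal W<\infty$ and $\omega_t\le\gamma\|\cdot\|$ for all $t$, then $n\le\dim\mathcal W\cdot\mathrm{poly}(T,\gamma/\varepsilon)$ suffices.

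The vertices of the polytope encode the paths of a tree. The adversary reveals a random path one edge per round and charges the distance to its history. Any feasible decision places a nonincreasing amount of mass along that path. In expectation, every learner therefore behaves like a schedule. The proof is in Appendix D, and together the two theorems give (2).

**Specialization to balls.** In a ball the learner can overshoot its target, which a schedule cannot do. Take the standard case with $\mathcal H$ a Hilbert space, and assume
$$
\bar H:=\sum_k(k+1)\|G_k\|<\infty.
$$
This follows from KDK's assumption $H_1<\infty$. Put $R_j=\sum_{k\ge j}G_k$ and $S=R_0$.

A *compensator* is a finite list $U=(U_1,\dots,U_\ell)$ of operators on $\mathcal W$, extended by zero. Define

$$
E_j=R_j-\sum_{i=1}^jG_{j-i}U_i,\qquad\kappa(U)=\Big\|\sum_{j\ge0}E_j^*E_j\Big\|^{1/2},\qquad\kappa=\inf_U\kappa(U).
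$$

Thus $E_jy$ is the gap between $Sy$ and the history at time $j$, when the decision at each time $i\ge1$ is $y+U_iy$. Let $\mathcal B_n$ be the ball of radius $r$ about $0$ in $\mathcal W^n$.

**Theorem 3.3.** For every compensator $U$ and all $n$ and $T$, a deterministic learner on $\mathcal B_n$ achieves
$$
\mathrm{Reg}_T\le Lr\big(\kappa(U)\sqrt T+\Gamma\log(eT)\big),\qquad\Gamma=\bar H\Big(2+\sum_{j\le\ell}(1+\|U_j\|^2)\Big).
$$

**Theorem 3.4.** For an absolute constant $C$ and all $n$ and $T$,
$$
V_T(\mathcal B_n)\ge Lr\,\frac{\sqrt{n/(n+1)}\,\kappa\sqrt T-C\bar HT^{1/4}}{1+\sqrt{2\log(T)/n}}.
$$

In particular, $V_T(\mathcal B_n)/\sqrt T\to Lr\kappa$ whenever $T\to\infty$ and $n/\log T\to\infty$.

**Comparison with prior work.** If $f_t$ is $L$-Lipschitz and $\tilde f_t$ is $\tilde L$-Lipschitz on $\mathcal X$, then comparing with $\tilde f_t(x_t)$ shows that
$$
\omega_t'(z)=\tilde L\|z_t\|+L\|\mathcal G_tz-S_tz_t\|
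$$
is a modulus. In both cases covered by (1), all finite sequences $(d_k)$ satisfy
$$
\Big\|\sum_kG_kd_k\Big\|\le\Big(\sum_k\|A^k\|^p\|d_k\|^p\Big)^{1/p}. \tag{7}
$$
For $p=1$ this is the triangle inequality. For sequence dynamics, the terms lie in different coordinates of an $\ell^p$ sum.

**Proposition 3.5.** Under (7), $\mathcal C_T(\omega')=O\big(\sqrt{T\tilde L(\tilde L+LH_p)}\big)$, with an absolute constant.

Theorem 3.1 therefore implies (1). If $\tilde L\ge L\max_t\|S_t\|$, then $\omega\le\omega'$, so the standard capacity obeys the same bound.

## 4 Applications

We work in the standard case with $L>0$. Proofs are in Appendix E.

### 4.1 Systems Whose Memory Does Not Decay

An undamped oscillator has $H_p=\infty$, so (1) gives no guarantee for it. In finite dimension, the capacity identifies the right condition.

**Theorem 4.1.** If $\dim\mathcal H<\infty$, the following are equivalent.

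1. $\sup_t\|S_t\|<\infty$.
2. $\mathcal C_T=O(\sqrt T)$, so $O(\sqrt T)$ regret is achievable on every bounded decision set.
3. $V_T=O(\sqrt T)$ on the unit ball of $\mathcal W$, with no copies.

The first condition holds, for example, for every orthogonal $A$ that does not have $1$ as an eigenvalue.

### 4.2 Exact Constants

**Proposition 4.2.** Let $\rho\in(0,1)$. The last two columns below are exact. The first two rows are KDK's examples with the 2-norm, in which $G_ky$ has the single nonzero coordinate $a_ky$ in position $k$. The other rows have $\mathcal H=\mathcal W$ and $B=I$.

| System | Order of (1) divided by $Lr\sqrt T$ | $\lim\mathcal C_T/(L\sqrt T)$ | $\kappa$ |
|---|---|---|---|
| Finite memory, $a_k=\mathbf 1[k<m]$ | $m$ | $\sqrt{m(m+1)/2}$ | $\sqrt{m(m+1)/2}$ |
| Discounted memory, $a_k=\rho^k$ | $(1-\rho)^{-1}$ | $(1-\rho^2)^{-1}$ | $(1-\rho^2)^{-1}$ |
| $A=\rho I$ | $(1-\rho)^{-3/2}$ | $(1-\rho)^{-1}(1-\rho^2)^{-1/2}$ | $(1-\rho)^{-1}$ |
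| $A=-\rho I$ | $(1-\rho)^{-1}$ | $(1+\rho)^{-1}$ | $(1+\rho)^{-1}$ |
| $A=-I$ | $\infty$ | $2^{-1/2}$ | not defined |

Moreover, in the setting of Theorem 3.3, $\kappa=\|S\|$ whenever $B$ has a bounded right inverse. The regret on a ball is then at most $Lr\|S\|\sqrt T+O(\log T)$.

So a fully actuated system has, on a ball, the same leading term as the memoryless system $h_t=Sx_t$. When $\mathcal W$ is infinite-dimensional, each system in the table is isometric to its $n$-fold version, and the lower bounds need no copies.

## 5 Conclusion

The tracking capacity is the exact dimension-free price of linear memory at every horizon. Three limitations remain.

- A particular decision set in low dimension can be easier than (2) indicates.
- For non-Hilbert histories, exactness refers to the 2-summing norm on copies, and we do not claim that certificates can be found efficiently.
- Our algorithms need the horizon and the dynamics in advance.

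## References

1. R. Kumar, S. Dean, R. Kleinberg. Online convex optimization with unbounded memory. NeurIPS 2023. arXiv:2210.09903.
2. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML 2012.
3. O. Anava, E. Hazan, S. Mannor. Online learning for adversaries with memory: price of past mistakes. NeurIPS 2015.
4. P. Zhao, Y.-H. Yan, Y.-X. Wang, Z.-H. Zhou. Non-stationary online learning with memory and non-stochastic control. arXiv:2102.03758.
5. H. Qiu, A. Jacobsen, E. Esposito, M. Zhang. Parameter-free dynamic regret: time-varying movement costs, delayed feedback, and memory. arXiv:2602.06902.
6. K. Asgari, M. J. Neely. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262.
7. K. Bhatia, K. Sridharan. Online learning with dynamics: a minimax perspective. NeurIPS 2020.
8. Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029.
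9. J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT 2008.
10. A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS 2012.
11. A. Rakhlin, K. Sridharan, A. Tewari. Online learning: random averages, combinatorial parameters, and learnability. NeurIPS 2010.
12. A. Pietsch. Absolut $p$-summierende Abbildungen in normierten Räumen. Studia Math. 28, 1967.
13. O. Toker, J. Chen, L. Qiu. Tracking performance limitations in LTI multivariable discrete-time systems. IEEE Trans. Circuits Syst. I 49, 2002.
14. A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT 2018.
15. K. Fan. Minimax theorems. Proc. Natl. Acad. Sci. USA 39, 1953.

## Organization of the Appendix

Appendix A treats the norm on copies. Appendix B gives the potential argument behind both algorithms. Appendices C and D prove the upper and lower bounds, and Appendix E proves the applications.

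## A Framework

**Lemma A.1.**

(a) $\nu^{(n)}$ is a seminorm, and $\max_i\nu(h^i)\le\nu^{(n)}(h)\le\sum_i\nu(h^i)$.

(b) If $\nu^2$ is a quadratic form, then $\nu^{(n)}(h)^2=\sum_i\nu(h^i)^2$.

(c) If $\nu\le a\nu'$, then $\nu^{(n)}\le a\nu'^{(n)}$. For linear $F$, $(\nu\circ F)^{(n)}(h)=\nu^{(n)}(Fh^1,\dots,Fh^n)$.

(d) If $O\in\mathbb R^{k\times n}$ has orthonormal rows, then $\nu^{(k)}(Oh)\le\nu^{(n)}(h)$.

*Proof.* Call $M$ admissible for $h$ if it satisfies the constraint defining $\nu^{(n)}(h)$. Testing on basis vectors gives $\sum_i\nu(h^i)^2\le\|M\|_F^2$. If $\nu^2$ is quadratic, the square root of the Gram matrix attains equality. This proves (b) and the lower bound in (a).

Let $M,M'$ be admissible for $h,h'$, with positive Frobenius norms $a,a'$. By Cauchy–Schwarz,
$$
(\|M\xi\|+\|M'\xi\|)^2\le(a+a')\big(\|M\xi\|^2/a+\|M'\xi\|^2/a'\big).
$$
The right side is a form of trace $(a+a')^2$, which proves the triangle inequality. Splitting $h$ into its entries gives the upper bound in (a). Homogeneity and (c) are immediate. For (d), $MO^\top$ is admissible for $Oh$, and its Frobenius norm is at most that of $M$. ∎

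In particular, copying preserves $\|A^k\|$ and $\|B\|$.

## B A Potential Argument

We use Fan's minimax theorem [15, Theorem 2]. Let $P$ be compact Hausdorff, let $\mathcal Y$ be any set, and let $\Lambda:P\times\mathcal Y\to\mathbb R$ be lower semicontinuous on $P$. Suppose that:

- every convex combination of two functions $\Lambda(\zeta,\cdot)$ is pointwise at least some $\Lambda(\zeta',\cdot)$;
- every convex combination of two functions $\Lambda(\cdot,Y)$ is pointwise at most some $\Lambda(\cdot,Y')$.

Then $\min_P\sup_{\mathcal Y}\Lambda=\sup_{\mathcal Y}\min_P\Lambda$.

**Lemma B.1.** Let $\mathcal U\subseteq\mathcal X$ be nonempty, closed and convex. Let each $x_t$ be a function of auxiliary points $u_{1:t}\in\mathcal U^t$. Let $J_t(u_{1:t};y)$ and $\psi(y)$ be bounded continuous functions on $\mathcal U^{t+1}$ and $\mathcal U$, and set
$$
\Psi_s(u_{1:s};y)=\sum_{t\ge s}J_t(u_{1:s},y,\dots,y;y)-\psi(y).
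$$
Assume that $J_t$ is convex in $u_{1:t}$, that $\Psi_s$ is concave in $y$, and that $f_t(h_t)-\tilde f_t(y)\le J_t(u_{1:t};y)$ always holds. Choose
$$
u_s\in\arg\min_{u\in\mathcal U}\ \sup_{y\in\mathcal U}\Big[\Psi_s(u_{1:s-1},u;y)-\sum_{t<s}\tilde f_t(y)\Big].
$$
Then for all $u,y\in\mathcal U$,
$$
\sum_{t\le T}\big(f_t(h_t)-\tilde f_t(y)\big)\le\psi(y)+\sup_{y'\in\mathcal U}\Psi_1(u;y').
$$

*Proof.* The function $\Delta_s(y)=\sum_{t\le s}(f_t(h_t)-\tilde f_t(y))$ is concave. Put
$$
\Phi_s=\min_u\sup_y\big[\Delta_{s-1}(y)+\Psi_s(u_{1:s-1},u;y)\big].
$$
The set $\mathcal U$ is weakly compact, and continuous convex functions are weakly lower semicontinuous. So the minimum exists, $u_s$ attains it, and Fan's theorem applies. Exchanging the order and responding with $u=y$ gives

$$
\begin{aligned}
\Phi_{s+1}&\le\sup_y\big[\Delta_s(y)+\Psi_{s+1}(u_{1:s},y;y)\big]\\
&=\sup_y\big[\Delta_s(y)-J_s(u_{1:s};y)+\Psi_s(u_{1:s};y)\big]\le\Phi_s.
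\end{aligned}
$$

Finally, $\Delta_T(y)-\psi(y)\le\Delta_{T-1}(y)+\Psi_T(u_{1:T};y)\le\Phi_T\le\Phi_1$. ∎

## C Regret Analysis: Upper Bounds

### Proof of Theorem 3.1

Apply Lemma B.1 with $\mathcal U=\mathcal X$, $x_\tau=\sum_{i\le\tau}\pi_{\tau,i}u_i$, and
$$
J_t=rc_t+\frac1rN_t(x_1-y,\dots,x_t-y),\qquad\psi(y)=\frac\beta r\|y-x_0\|^2.
$$
The function $J_t$ is convex in $u_{1:t}$, and it bounds $f_t(h_t)-\tilde f_t(y)$ by (3) and (4).

If $u_i=y$ for all $i>s$, then $x_\tau-y=z_\tau(u_s,y)$. This is affine in $y$ with linear part $-q_{\tau,s}y$. Hence (C2) says that $\Psi_s$ is concave, and the rule in the lemma is Algorithm 1.

Since $z_\tau(x_0,y)=q_{\tau,1}(x_0-y)$ in round 1, (C2) also gives $\Psi_1(x_0;y)\le r\sum_tc_t$. As $\psi\le r\beta$, the regret bound follows.

The $n$-fold system has modulus $\omega_t^{(n)}$. By (4) and Lemma A.1(b, c),
$$
\omega_t^{(n)}(z)\le2\Big(c_t\sum_iN_t(z^i)\Big)^{1/2}\le c_t+\sum_iN_t(z^i).
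$$
The forms $\sum_iN_t(z^i)$ satisfy (C2) with the same $\beta$, so they give a certificate of the same cost. ∎

### Proof of Theorem 3.3

Scale so that $L=r=1$. Applying $U$ coordinatewise preserves all the constants, so we take $n=1$. If $\kappa(U)=0$, then $S=0$ and $B=(I-A)S=0$, and there is no regret. Otherwise let $\eta=\kappa(U)/\sqrt T$ and $\mathcal U=(1-1/T)\mathcal B_1$. The learner plays the projection $x_\tau$ onto $\mathcal B_1$ of
$$
v_\tau=u_\tau+\sum_{i<\tau}U_{\tau-i}(u_{i+1}-u_i).
$$

**The surrogate.** For $y\in\mathcal U$, put
$$
\delta(y)=\frac{1-\|y\|^2}2,\qquad P(w,y)=\sqrt{\|w\|^2+\delta(y)^2}-\delta(y).
$$
Since $\delta(y)\le1-\|y\|$,
$$
\|x_\tau-v_\tau\|=(\|v_\tau\|-1)_+\le(\|v_\tau-y\|-\delta(y))_+\le P(v_\tau-y,y).
$$
Let $e_t=\mathcal G_tv_{1:t}-Sy$. Then $h_t-S_ty=e_t+R_ty+\mathcal G_t(x_{1:t}-v_{1:t})$. Therefore $f_t(h_t)-\tilde f_t(y)$ is at most
$$
J_t=\frac\eta2+\frac{\|e_t\|^2}{2\eta}+\|R_t\|+\sum_{\tau\le t}\|G_{t-\tau}\|\,P(v_\tau-y,y),
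$$
which is convex in $u_{1:t}$. Take
$$
\psi(y)=\frac{\kappa(U)^2}{2\eta}\|y\|^2-\Gamma\log(1-\|y\|^2).
$$

**Concavity.** Set $u_i=y$ for $i>s$. Then $v_\tau-y$ is affine in $y$. Its linear part is $-I$ for $\tau\le s$ and $U_{\tau-s}$ for $\tau>s$, and it vanishes identically for $\tau>s+\ell$.

It follows that $e_t$ has linear part $-E_{t-s}$ for $t\ge s$. The quadratic terms of $\sum_{t\ge s}J_t$ thus have Hessian at most $(\kappa(U)^2/\eta)I$, which the first term of $\psi$ cancels.

Now let $w=w_0+Wy$. Along a unit direction we have $|\delta'|\le\|y\|$ and $\delta''=-1$. Differentiating twice gives
$$
P''\le\frac{\|W\|^2+\|y\|^2}{\delta}+1\le\frac{\|W\|^2+1}{\delta}.
$$
The penalties with $\tau\le s$ have total weight $\sum_{\tau\le s\le t}\|G_{t-\tau}\|\le\bar H$. Each later penalty has total weight at most $\bar H$. Their combined second derivative is therefore at most $\Gamma/\delta$. The logarithmic term of $\psi$ has second derivative at least $\Gamma/\delta$, so $\Psi_s$ is concave.

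**The bound.** The function $\Psi_1(0;\cdot)$ is concave and even. Its maximum is thus at $0$ and is at most $T\eta/2+\bar H$. On $\mathcal U$ we have $\psi\le\kappa(U)^2/(2\eta)+\Gamma\log T$. Each $\tilde f_t$ is $\bar H$-Lipschitz, so shrinking the comparator into $\mathcal U$ costs at most $\bar H$ in total. Lemma B.1 and $2\bar H\le\Gamma$ finish the proof. ∎

### Proof of Proposition 3.5

Assume $\tilde L>0$ and $H_p<\infty$; the case $\tilde L=0$ follows by monotonicity. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For an integer $\ell\ge1$, take $q_{\tau,s}=\chi((\tau-s)/\ell)$ for $s\ge1$.

Given $z\in\mathcal W^t$, set $z_\tau=z_1$ for $\tau\le0$. For $k\ge1$ put $m_k=(z_{t-k}-z_t)/k$ and $\lambda_k=\sqrt{\ell(k+\ell)}$. We have $m_k\to0$ and $\|m_k\|^2-\|m_{k+1}\|^2\le2\|m_k\|\|m_k-m_{k+1}\|$. Telescoping gives
$$
\sup_k\|m_k\|^2\le Q_t(z):=\sum_{k\ge1}\Big(\frac{\|m_k\|^2}{\lambda_k}+\lambda_k\|m_k-m_{k+1}\|^2\Big).
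$$
The form $Q_t$ is bounded because $m_k=(z_1-z_t)/k$ for $k\ge t$. By (7),
$$
\omega_t'(z)^2\le\bar Q_t(z):=2\tilde L^2\|z_t\|^2+2L^2H_p^2Q_t(z).
$$

For $z=q[t,s]y$ and $j=t-s\ge0$, we have $m_k=\mu_j(k)y$, where
$$
\mu_j(k)=\frac{\chi((j-k)/\ell)-\chi(j/\ell)}k=-\frac1\ell\int_0^1\chi'\Big(\frac{j-\theta k}\ell\Big)\,d\theta.
$$
Use the integral for $k\le\ell$ and the quotient for $k>\ell$, and differentiate in $k$. This gives
$$
|\mu_j(k)|\lesssim\frac1{k+\ell},\qquad|\mu_j(k)-\mu_j(k+1)|\lesssim\frac1{(k+\ell)^2}+\frac{\mathbf 1[k\le j\le k+\ell]}{\ell(k+\ell)}.
$$
Both quantities vanish for $j>k+\ell$. Their squares therefore sum over $j$ to $O(1/(k+\ell))$ and $O(1/(\ell(k+\ell)^2))$ respectively. Hence
$$
\sum_{t\ge s}Q_t(q[t,s]y)\lesssim\|y\|^2\sum_k\ell^{-1/2}(k+\ell)^{-3/2}\lesssim\frac{\|y\|^2}\ell.
$$

Also $\sum_{t\ge s}q_{t,s}^2\le\ell$. So $\sum_{t\ge s}\bar Q_t(q[t,s]y)\le K^2\|y\|^2$ with $K^2=O(\tilde L^2\ell+L^2H_p^2/\ell)$. The choices $c_t=K/(2\sqrt T)$ and $N_t=\bar Q_t/(4c_t)$ give a certificate of cost $K\sqrt T$. Take $\ell=1+\lfloor LH_p/\tilde L\rfloor$. ∎

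## D Regret Analysis: Lower Bounds

Fix $\gamma$ with $\omega_t\le\gamma\|\cdot\|$ for all $t\le T$. A *family* is a finite collection $Y=(y_{s,i})_{s\le T,\,i\le m}$ in $\mathcal W$ with $\sum_{s,i}\|y_{s,i}\|^2\le1$. For any real array $q$, define
$$
F_Y(q)=\sum_{t\le T}\omega_t^{(tm)}\big((q[t,s]y_{s,i})_{s\le t,\,i\le m}\big).
$$
By Lemma A.1, $F_Y$ is a seminorm in $q$, and each summand is at most $\gamma\sqrt T\|q\|_\infty$.

**Lemma D.1.** For every $\varepsilon>0$ there is a family $Y$, with $m\le\dim\mathcal W$, such that $F_Y(q)\ge\mathcal C_T-\varepsilon$ for all schedules $q$.

*Proof.* Let $K$ be large in terms of $T$, $\gamma$ and $\varepsilon$. Let $P_K$ be the set of triples $\zeta=(q,c,N)$ in which $q$ is a schedule, (C1) holds, $0\le c_t\le K$ and $N_t\le K\|\cdot\|^2$. With the weak operator topology on forms, $P_K$ is nonempty and compact. The function
$$
\Lambda(\zeta,Y)=\sum_tc_t+\sum_t\sum_{s\le t,\,i}N_t(q[t,s]y_{s,i})
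$$
is continuous in $\zeta$. Its supremum over $Y$ is the least cost of a certificate extending $\zeta$, so it is at least $\mathcal C_T$.

**Minimax.** We check Fan's two conditions. Given two families and $\theta\in[0,1]$, scale them by $\sqrt\theta$ and $\sqrt{1-\theta}$ and concatenate them. This realizes the convex combination exactly.

Given $\zeta'$ and $\zeta''$, average their schedules and constants with weights $\theta$ and $1-\theta$, and put
$$
N_t(z)=\inf\{\theta N_t'(z')+(1-\theta)N_t''(z''):\ \theta z'+(1-\theta)z''=z\}.
$$
A partial minimum of a form is a squared distance to a subspace, so $N_t$ is a form. It is at most $K\|z\|^2$, by taking $z'=z''=z$. It satisfies (C1) because $\omega_t$ is convex. Since $q[t,s]y$ is linear in $q$, the new triple satisfies
$$
\Lambda(\zeta,\cdot)\le\theta\Lambda(\zeta',\cdot)+(1-\theta)\Lambda(\zeta'',\cdot).
$$

Fan's theorem now gives a family $Y$ with $\Lambda(\zeta,Y)\ge\mathcal C_T-\varepsilon/2$ for all $\zeta\in P_K$. The function $\Lambda$ depends on $Y$ only through the operators $\sum_iy_{s,i}\otimes y_{s,i}$. By diagonalizing them we may assume $m\le\dim\mathcal W$.

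**From $\Lambda$ to $F_Y$.** Fix a schedule $q$, and put $Z_t\xi=\sum_{s\le t,\,i}\xi_{s,i}\,q[t,s]y_{s,i}$. Choose $M_t\neq0$ with $\omega_t(Z_t\xi)\le\|M_t\xi\|$ for all $\xi$, such that $a_t=\|M_t\|_F$ exceeds the $t$-th summand of $F_Y(q)$ by at most $1/K$. Define
$$
c_t=\frac{a_t}2+\frac{\gamma^2}{4K},\qquad N_t(z)=\inf_\xi\Big[\frac{\|M_t\xi\|^2}{2a_t}+K\|z-Z_t\xi\|^2\Big].
$$
We have $\omega_t(z)\le\|M_t\xi\|+\gamma\|z-Z_t\xi\|$ for every $\xi$, so the AM–GM inequality gives (C1). Taking $\xi=0$ shows $N_t\le K\|\cdot\|^2$. Since $a_t\le\gamma\sqrt T+1/K$, we also have $c_t\le K$. Thus this triple lies in $P_K$.

Taking $\xi$ to be a basis vector shows that $\sum_{s\le t,\,i}N_t(q[t,s]y_{s,i})\le a_t/2$. Hence
$$
\mathcal C_T-\frac\varepsilon2\le F_Y(q)+\frac TK\Big(1+\frac{\gamma^2}4\Big)\le F_Y(q)+\frac\varepsilon2.\qquad∎
$$

### Proof of Theorem 3.2

Scale so that $r=1$, and take $Y$ from Lemma D.1 with error $\varepsilon/2$. Put
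$$
b=2+\lceil4\gamma T^{3/2}/\varepsilon\rceil,\qquad d=\lceil4b^2T\log b\rceil,\qquad n=Tmd.
$$

**The decision set.** For each $s\le T$, choose unit vectors $\theta_w\in\mathbb R^d$, indexed by words $w\in[b]^s$, whose pairwise inner products are at most $1/b$ in absolute value. Normalized random sign vectors work with positive probability. Indeed, there are fewer than $b^{2T}/2$ pairs, and by Hoeffding's inequality each fails with probability at most $2e^{-d/(2b^2)}$.

Index the copies by $(s,i,j)\in[T]\times[m]\times[d]$. For $w\in[b]^T$, define $v_w\in\mathcal W^n$ by
$$
v_w^{s,i,j}=(\theta_{w_{1:s}})_j\,y_{s,i}.
$$
Then $\|v_w\|\le1$. Let $\mathcal X$ be the convex hull of $0$ and all the $v_w$.

**The losses.** Draw $\sigma\in[b]^T$ uniformly. Put $(Oh)^{s,i}=\sum_j(\theta_{\sigma_{1:s}})_jh^{s,i,j}$ and
$$
f_t(h)=\nu_t^{(tm)}\Big(\big((Oh)^{s,i}-S_ty_{s,i}\big)_{s\le t,\,i\le m}\Big).
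$$
The rows of $O$ are orthonormal, so by Lemma A.1 the function $f_t$ is convex and satisfies A4. It depends only on $\sigma_{1:t}$. It is nonnegative and $\tilde f_t(v_\sigma)=0$, so the regret equals the learner's total loss.

**Every learner induces a schedule.** Write $x_\tau=\sum_w\mu_\tau(w)v_w$ with $\mu_\tau$ a subprobability vector, choosing the one of least Euclidean norm. Then
$$
(Ox_\tau)^{s,i}=(1-\hat q_{\tau,s})\,y_{s,i},\qquad\text{where}\quad1-\hat q_{\tau,s}=\sum_w\mu_\tau(w)\langle\theta_{w_{1:s}},\theta_{\sigma_{1:s}}\rangle.
$$
Since $O$ commutes with the dynamics, $\mathrm{Reg}_T=F_Y(\hat q)$.

Let $\varphi_{\tau,s}=\mu_\tau\{w:w_{1:s}=\sigma_{1:s}\}$. This is nonincreasing in $s$ and lies within $1/b$ of $1-\hat q_{\tau,s}$. The letter $\sigma_\tau$ is independent of $\mu_\tau$, so $\mathbb E\varphi_{\tau,s}\le1/b$ for $s\ge\tau$.

Setting $q_{\tau,s}=1-\mathbb E\varphi_{\tau,s}$ for $1\le s<\tau$ therefore defines a schedule with $\|q-\mathbb E\hat q\|_\infty\le2/b$. By Jensen's inequality,
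$$
\mathbb E\,\mathrm{Reg}_T\ge F_Y(\mathbb E\hat q)\ge F_Y(q)-\frac{2\gamma T^{3/2}}b\ge\mathcal C_T-\varepsilon.\qquad∎
$$

### Proof of Theorem 3.4

Scale so that $L=r=1$, assume $\bar H>0$, and let $N=\lceil T^{3/4}\rceil$. We use
$$
\kappa\le\sum_j\|R_j\|\le\bar H,\qquad\|R_j\|\le\frac{\bar H}{j+1}.
$$
By enlarging $C$ we may assume $T>2N$.

**A dual vector.** Define operators into $\ell^2(\mathbb N_0;\mathcal H)$ by $(\mathbf Ry)_j=R_jy$ and $(\mathbf Gw)_j=\sum_{i=1}^jG_{j-i}w_i$, where $w\in\ell^2(\mathbb N;\mathcal W)$. Then $\kappa(U)=\|\mathbf R-\mathbf GU\|$.

For $\lambda>0$, let $\Pi=\lambda(\lambda+\mathbf G\mathbf G^*)^{-1}$ and $U_\lambda=\lambda^{-1}\mathbf G^*\Pi\mathbf R$. In operator norm, $\mathbf R$ is a limit of finitely supported maps, $\mathbf G$ is a limit of banded operators, and $\Pi$ is a limit of polynomials in $\mathbf G\mathbf G^*$. So $U_\lambda$ is a limit of compensators, and
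$$
\|\Pi\mathbf R\|=\|\mathbf R-\mathbf GU_\lambda\|\ge\kappa.
$$
The spectral theorem gives $\|\Pi\|\le1$ and $\|\mathbf G^*\Pi\|\le\sqrt\lambda/2$. Take $\lambda$ small and apply $\Pi$ to a unit vector on which $\mathbf R^*\Pi$ nearly attains its norm. This yields $\phi$ with
$$
\|\phi\|\le1,\qquad\|\mathbf G^*\phi\|\le\bar H/N,\qquad\|\mathbf R^*\phi\|\ge\kappa-\bar H/N.
$$

Now replace $\phi_j$ by $(1-j/N)_+\phi_j$. This changes $\mathbf R^*\phi$ by at most $(\sum_j\frac jN\|R_j\|^2)^{1/2}\le\bar H/\sqrt N$. The multiplier commutes with $\mathbf G^*$ up to an operator of norm at most $\sum_k\frac kN\|G_k\|\le\bar H/N$. The new $\phi$, extended by zero to $\mathbb Z$, is supported on $[0,N)$ and satisfies
$$
\|\phi\|\le1,\qquad\|\mathbf G^*\phi\|\le2\bar H/N,\qquad\|\mathbf R^*\phi\|\ge\kappa-2\bar H/\sqrt N.
$$

**Gaussian losses.** Draw independent $\xi_s^i\sim\mathcal N(0,1/n)$ for $N<s\le T-N$ and $i\le n$. Let $f_t=\langle g_t,\cdot\rangle$ with $g_t^i=\sum_s\xi_s^i\phi_{t-s}$. For $j\in\mathbb Z$ put $b_j=\sum_kG_k^*\phi_{j+k}$, so that $(b_j)_{j\ge1}=\mathbf G^*\phi$. Then
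$$
\sum_tf_t(h_t)=\sum_{\tau,s,i}\xi_s^i\langle b_{\tau-s},x_\tau^i\rangle.
$$
The decision $x_\tau$ is independent of $\xi_s$ for $s\ge\tau$, so those terms have mean zero. Applying Cauchy–Schwarz to the rest, the learner's expected loss is at least $-T\|\mathbf G^*\phi\|\ge-2\bar HT/N$.

The best comparator has loss $-\|(\sum_s\xi_s^id_s)_{i\le n}\|$, where
$$
d_s=\sum_{j>-s}b_j=\mathbf R^*\phi+\sum_{j=1}^{N-1}b_j-\sum_{l\ge0}R_{l+s}^*\phi_l.
$$
The last two terms have norms at most $2\bar H/\sqrt N$ and $\bar H/\sqrt N$. So one unit vector $e$ satisfies $\langle d_s,e\rangle\ge\kappa-5\bar H/\sqrt N$ for all these $s$.

Project each copy onto $e$. A standard Gaussian vector in $\mathbb R^n$ has expected norm at least $n/\sqrt{n+1}$, so

$$
\begin{aligned}
\mathbb E\,\mathrm{Reg}_T&\ge\sqrt{\tfrac n{n+1}}\Big(\kappa-\frac{5\bar H}{\sqrt N}\Big)\sqrt{T-2N}-\frac{2\bar HT}N\\
&\ge\sqrt{\tfrac n{n+1}}\,\kappa\sqrt T-O(\bar HT^{1/4}).
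\end{aligned}
$$

**Enforcing A4.** The norm $\|g_t\|$ has mean at most $1$ and is an $n^{-1/2}$-Lipschitz function of standard Gaussians. Gaussian concentration gives $\Pr(\|g_t\|>1+u)\le e^{-nu^2/2}$. With $K=1+\sqrt{2\log(T)/n}$, integration gives $\mathbb E(\|g_t\|-K)_+\le2/T$.

Project each $g_t$ onto the ball of radius $K$. A learner facing the projected losses still has $x_\tau$ independent of $\xi_s$ for $s\ge\tau$. All histories have norm at most $\bar H$, so the projection changes its expected regret by at most $4\bar H$. Dividing the losses by $K$ finishes the proof. ∎

## E Applications

### Proof of Theorem 4.1

Passing to an equivalent norm changes only constants, so we may use any Euclidean norm on $\mathcal H$. Theorem 3.1 gives 2 ⇒ 3.

**3 ⇒ 1.** Take $f_t=\epsilon_tL\langle e_t,\cdot\rangle$, with independent random signs $\epsilon_t$ and unit vectors $e_t$ such that $\|S_t^*e_t\|=\|S_t\|$. The learner's expected loss is zero. The Khintchine–Kahane inequality then gives $V_T\gtrsim L(\sum_{t\le T}\|S_t\|^2)^{1/2}$, so $\sum_{t\le T}\|S_t\|^2=O(T)$.

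Each scalar sequence $\langle e,S_ty\rangle$ satisfies a linear recurrence. Its shifts span a finite-dimensional complex space of sequences, all with bounded mean square. This space contains neither $\lambda^t$ with $|\lambda|>1$ nor $(t+c)\lambda^t$ with $|\lambda|=1$. By the Jordan form, the shift is power-bounded on it, so the sequence is bounded. Uniform boundedness gives condition 1.

**1 ⇒ 2.** Restrict $\mathcal H$ to the span of the vectors $A^jBy$, and put $\Sigma_t=\sum_{k<t}A^k$. Since $\Sigma_tA^jBy=A^jS_ty$, the operators $\Sigma_t$ are uniformly bounded. So are the operators $A^t=I+(A-I)\Sigma_t$. In a suitable inner product, $A=A_0\oplus A_1$, where $A_0$ has spectral radius below $1$ and $A_1$ is orthogonal. If $A_1$ is absent, the immediate schedule in (6) suffices.

Otherwise, give the algebra $\mathfrak A=\mathbb R[A_1]$ the Frobenius inner product. Let $d=\dim\mathfrak A$ and $K=\sup_t\|\sum_{k<t}A_1^k\|_F$. The matrices $I,\dots,A_1^{d-1}$ form a basis of $\mathfrak A$, and multiplication by $A_1$ is an isometry of $\mathfrak A$. Hence there is $c>0$ such that
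$$
\sum_{k=i}^{i+d-1}|\langle X,A_1^k\rangle|\ge c\qquad\text{for all }i\text{ and all unit }X\in\mathfrak A.
$$
For a large fixed $\ell$ it follows that
$$
\sum_{k<\ell}\langle X,A_1^k\rangle_+\ge\tfrac12\big(c\lfloor\ell/d\rfloor-K\big)\ge K.
$$
The left side is the support function of the convex set $\{\sum_{k<\ell}\theta_kA_1^k:\theta\in[0,1]^\ell\}$. This set therefore contains the ball of radius $K$ in $\mathfrak A$.

For $s\ge1$ let $M=\ell\lceil s/\ell\rceil$. Set $q_{\tau,s}=1$ for $\tau\le M$ and $q_{\tau,s}=0$ for $\tau>M+\ell$. Choose the remaining entries in $[0,1]$, depending only on $M$ and $\tau$, so that
$$
A_1^\ell\sum_{k<M}A_1^k+\sum_{k<\ell}q_{M+\ell-k,s}A_1^k=0.
$$
For fixed $\tau$, as $s$ grows, $q_{\tau,s}$ passes from $0$ through at most one intermediate value to $1$. So the restriction of $q$ to the horizon is a schedule.

The operators $E_{t,s}$ are uniformly bounded on the at most $2\ell$ rounds $s\le t\le M+\ell$. From round $M+\ell$ on, their $A_1$ component is zero and their $A_0$ component decays geometrically. Thus $\sum_{t\ge s}\|E_{t,s}\|^2=O(1)$ uniformly in $s$, and (6) gives condition 2. ∎

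### Proof of Proposition 4.2

**Capacity in the first three rows.** Here $E_{t,s}^*E_{t,s}$ is a multiple of the identity that is nondecreasing in each entry of $q$. The immediate schedule is therefore optimal. Let $e_{t,s}$ be the resulting multiple.

As $s\to\infty$, $e_{s+j,s}$ increases to a limit $e_j$. In the first two rows $e_j=\sum_{k\ge j}a_k^2$, and in the third $e_j=\rho^{2j}/(1-\rho)^2$. By (6), $\mathcal C_T\le L(T\sum_je_j)^{1/2}$.

Replacing the maximum in (5) by the average over $s$ and minimizing over $w$ gives
$$
\mathcal C_T\ge\frac L{\sqrt T}\sum_{t\le T}\Big(\sum_{s\le t}e_{t,s}\Big)^{1/2}.
$$
The inner sum tends to $\sum_je_j$ as $t\to\infty$. So the limit in the table is $(\sum_je_j)^{1/2}$, which has the stated values.

**Capacity in the last two rows.** Let $A=-\rho I$ with $\rho\in(0,1]$. Then $S_t=\sigma_tI$, where $\sigma_t=(1-(-\rho)^t)/(1+\rho)\in[0,1]$.

Take $q_{s+1,s}=\rho\sigma_s$, and $q_{\tau,s}=0$ for $\tau>s+1$. This is a schedule, and it has $E_{t,s}=0$ for all $t>s$. Formula (5) then gives, for every $T$,
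$$
\mathcal C_T=L\Big(\sum_{t\le T}\sigma_t^2\Big)^{1/2}.
$$

**The constant $\kappa$.** In the first two rows, the coordinates $k\ge j$ of $E_jy$ equal $a_ky$ for every $U$. The other coordinates vanish when $U=0$. Hence $\kappa^2=\sum_k(k+1)a_k^2$.

Finally, suppose $BB^+=I$, and take $\ell=1$ and $U_1=B^+AS$. Then $E_j=A^jS-A^{j-1}BU_1=0$ for $j\ge1$. Since $E_0=S$ for every compensator, $\kappa=\kappa(U)=\|S\|$. This gives the third and fourth rows and, by Theorem 3.3, the final claim. ∎
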